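# Depth-2 Networks with Independent Patches Can Be Recovered Under Any Minority Data-Poisoning Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with a depth-2 network when an oracle may replace each training output, with probability at most $\beta$, by an arbitrary number. The gates read independent patches of the input, and each patch has an unknown distribution that is symmetric about the origin. The width is arbitrary, the outer weights may have either sign, and the filters may be shared or distinct.

For every fixed $\beta<1/2$ we give a polynomial-time non-gradient algorithm that converges geometrically to the true weights, whatever the size of the distortions. The patches need no density, no light tails and no finite moments. The threshold $1/2$ cannot be improved by any algorithm. To our knowledge, exact recovery up to this threshold for such general inputs was previously known only for linear functions and a single gate. If all the remaining outputs are also distorted by at most $\theta$, the error is proportional to $\theta$, which is unavoidable.

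## 1 Introduction

Karmakar, Mukherjee and Papamarkou [1] asked for provably robust training of a finite neural network from poisoned outputs. Their oracle tosses an input-dependent coin to decide whether to distort each output. Their Neuro-Tron algorithm recovers the filter of a depth-2 network up to an error proportional to the largest distortion.

That guarantee weakens as the network grows. For $k$ disjoint Gaussian patches of size $r$, it requires an attack probability of order at most $1/(k\sqrt r)$, and it gives nothing for unbounded distortions. The open questions of [1] include the dependence of the accuracy on the attack probability, inputs with fewer moments, and larger classes of networks.

We answer these questions for networks with independent patches. At every width, the error attainable in polynomial time is arbitrarily small for each fixed $\beta<1/2$, while at $\beta=1/2$ the weights are not identifiable.

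### 1.1 Related work

Brutzkus and Globerson [3] learned a filter on disjoint Gaussian patches from clean outputs. Goel, Klivans and Meka [2] treated overlapping patches and symmetric inputs under mean-zero noise. Like them, we use the fact that the odd part of a leaky ReLU is linear. Recent algorithms learn arbitrary positive combinations of ReLUs in polynomial time [9, 10], and [10] also gives an agnostic guarantee. Both assume Gaussian inputs.

Our attack is the real-valued Massart model. The closest result is that of Diakonikolas, Park and Tzamos [4], who recover a single ReLU exactly for every $\beta<1/2$ under mild anti-concentration. For one gate their result has advantages over ours: it needs no symmetry, it allows an adversary who sees the whole sample, and its cost is polynomial in $1/(1-2\beta)$. Without distributional assumptions, even one gate faces statistical query lower bounds [5].

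For linear regression with corrupted responses, [6] reaches $\beta<1/2$ through sum-of-squares programming. When the honest responses are noisy, [8] proves statistical query barriers to making the error much smaller than the noise level times the corruption rate. This matters here, because the even part of a network acts as noise that can be as large as its linear part.

We borrow several tools:

- the update on the active side of a gate [4];
- alternation between finding a bad reweighting and updating on it [7];
- spectral conditions on the well-fitted points [6];
- robust regression on polynomial features [13];
- multicalibration [11];
- a norm of Montgomery-Smith [12].

### 1.2 Summary of results and outline

Theorem 1 gives recovery at every width and every $\beta<1/2$. Its proof has two new ingredients.

The first moves each filter until its error behaves like a bounded random variable under all low-degree polynomial reweightings. This makes polynomial approximation available for an arbitrary symmetric distribution.

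The second reweights many patches at once. It amplifies the odd part of the error by a large constant while leaving the approximation error, which is even, essentially unchanged.

The theorem has two main limitations. Independence generally excludes overlapping patches, which [1] allows. The degree of the polynomial running time is a very large constant depending on $\beta$, so the result concerns tractability and we report no simulations.

**Outline of the paper.** Section 2 gives the model and the algorithm. Section 3 states the theorem and discusses its optimality. Appendix A deduces the theorem from two propositions, which are proved in Appendices B and C. Appendix D contains elementary lemmas.

## 2 Mathematical setup

**Definition 1 (Networks of depth 2 and width $k$).** Fix sensing matrices $A_1,\dots,A_k\in\mathbb R^{r\times n}$, nonzero outer weights $q_1,\dots,q_k$, and the leaky ReLU $\sigma(u)=\max(u,\alpha u)$ with $\alpha\in[0,1]$. For $w=(w_1,\dots,w_k)\in(\mathbb R^r)^k$, let
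$$f_w(x)=\frac1k\sum_{i=1}^k q_i\,\sigma(w_i^\top A_ix).$$

The single-filter networks of [1] are the case $w_1=\dots=w_k$. As there, only the filters are unknown. Putting $z_i=\frac{(1+\alpha)q_i}{2k}A_ix$ gives
$$f_w=\sum_i s_i(w_i^\top z_i),\qquad s_i(u)=u+e_i(u),\qquad e_i(u)=\operatorname{sign}(q_i)\tfrac{1-\alpha}{1+\alpha}|u|.$$
We use only that each $e_i$ is even, 1-Lipschitz and monotone on $[0,\infty)$. We call any such $s_i$ a *gate*. Softplus networks also have this form.

The learner receives independent copies of $(z_1,\dots,z_k,v)$, where for some $w^*$
$$\Pr\big(|v-f_{w^*}(x)|\le\theta\ \big|\ x\big)\ge1-\beta\quad\text{for every }x.\tag{1}$$
The conditional law of $v$ is otherwise arbitrary. The case $\theta=0$ allows unbounded attacks with any probability $\beta(x)\le\beta$. The case $\beta=0$ allows bounded attacks on every output. We write $\gamma=1-2\beta$.

**Assumption 1 (Independent symmetric patches).** The vectors $z_1,\dots,z_k$ are independent, and $z_i$ has the same law as $-z_i$.

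**Assumption 2 (Conditioning).** Numbers $B,\lambda>0$ are known such that $\Pr(\max_i\|z_i\|\le B)\ge1/2$ and $\mathbb E[z_iz_i^\top\mid\|z_i\|\le B]\succeq\lambda I$ for all $i$.

The patches may have different laws, and coordinates within a patch may depend on each other in any way. Suitable $B$ and $\lambda$ exist whenever no patch is confined to a hyperplane. The size of the problem is
$$Z=2+kr+2B/\sqrt\lambda .$$
We also set $m=\lceil10^7\gamma^{-5}\rceil$ and $\rho=20/\sqrt m$.

**Algorithm 1 (Reweighted Tron).**

1. Discard samples with $\max_i\|z_i\|>B$, and approximately whiten each patch.
2. Set $w=0$ and $R=\sqrt m\,BW$, where $W\ge\|w^*\|$ is given.
3. While $R>\max\{\epsilon\sqrt{\lambda/2},\ \theta/\rho\}$:
   - apply the *gate step* of Appendix B to each filter, at scale $R$;
   - apply the *network step* of Appendix C, at scale $R$;
   - replace $R$ by $R/2$.
4. Undo the whitening and return the filters.

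Both steps alternate two operations. An eigenvector computation searches for a weight under which most residuals are large. If it finds one, the parameters move along
$$\mathbb E[\text{weight}\times\text{sign of a residual}\times\text{features}].$$

## 3 Probabilistic performance bounds

### 3.1 The main theorem

**Theorem 1 (Recovery under any minority attack).** For every $\beta<1/2$ there is a constant $c(\beta)\le(2/\gamma)^{O(1)}$ with the following property. Suppose that (1) and Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1)$ and $\Lambda=\log_2(2+W/\epsilon)$. Algorithm 1 uses at most
$$Z^{c(\beta)}\,\Lambda\log(2\Lambda/\delta)$$
samples and arithmetic operations. With probability at least $1-\delta$, its output satisfies
$$\Big(\sum_{i=1}^k\|\hat w_i-w_i^*\|^2\Big)^{1/2}\le\max\Big\{\epsilon,\ \frac{230\,\theta}{\gamma^{5/2}\sqrt\lambda}\Big\}.$$

**Remark 1.**

1. The exponent depends only on $\beta$, and not on the width or the distributions.
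2. When $\theta=0$ there is no error floor, and the cost is nearly linear in $\log(1/\epsilon)$.
3. For a shared filter, averaging the $\hat w_i$ divides the error bound by $\sqrt k$.
4. Noise of conditional second moment at most $\varsigma^2$ on the honest outputs is covered. By Chebyshev's inequality, (1) then holds with $\theta=2\varsigma/\sqrt\gamma$ and with $\beta+\gamma/4$ in place of $\beta$.

### 3.2 Sketch of the proof of the main theorem

Write $\Delta=w^*-w$ and $t_i=\Delta_i^\top z_i$. Then $f_{w^*}-f_w=\sum_i(t_i+g_i)$, where $g_i$ is even in $z_i$ and $|g_i|\le|t_i|$. We measure the error in the norm of [12],
$$\|\Delta\|_{(m)}=\max_{G_1,\dots,G_m}\ \sum_{a=1}^m\Big(\sum_{i\in G_a}\|\Delta_i\|^2\Big)^{1/2},$$
where the $G_a\subseteq[k]$ are disjoint and may be empty. It lies between $\|\Delta\|$ and $\sqrt m\|\Delta\|$, and it is monotone in each $\|\Delta_i\|$.

Suppose $\|\Delta\|_{(m)}\le1$. The gate step makes every $t_i$ effectively bounded by a constant, so $g_i$ can be approximated by a polynomial in $t_i$. The approximation may be useless for patches with very small errors. Together, however, these contribute standard deviation only $O(1/\sqrt m)$.

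Because the total approximation error is even in each patch, it stays $O(1/\sqrt m)$ under weights that are squares of multilinear polynomials of degree $m$. The network step finds a fit whose error is $O_\beta(1/\sqrt m)$ under all these weights simultaneously. For one such weight, the mean of the remaining linear error is at least its norm $\|\cdot\|_{(m)}$. That norm therefore halves when $m$ is large enough.

### 3.3 Performance bounds for heavy-tailed input data

Suppose that $\mathbb E\|z_i\|^4\le \mathrm m_4$ and $\mathbb Ez_iz_i^\top\succeq2\lambda I$. Assumption 2 then holds with $B^2=\max\{\mathrm m_4/\lambda,\sqrt{2k\mathrm m_4}\}$, by Markov's inequality and the bound $\mathbb E[\|z_i\|^2\mathbf 1_{\|z_i\|>B}]\le \mathrm m_4/B^2$.

Moments are not needed. Take disjoint patches, $q_i=1$, and independent Student coordinates with $\nu\ge1$ degrees of freedom, which includes Cauchy inputs. With probability at least $1/2$, all coordinates are at most $2kr$ in absolute value. Hence we may take $Z=O(kr^{3/2})$.

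### 3.4 Demonstrating optimality in the worst case

**The probability of attack.** At $\beta=1/2$, the oracle can return $f_w(x)$ or $f_{w'}(x)$ with equal probability. The data then satisfy (1) for both $w$ and $w'$, however far apart they are.

**The bounded distortion.** Let $k=r=1$ and $z=\pm\sqrt\lambda$. The outputs of the filters $w$ and $w+\theta/\sqrt\lambda$ differ by at most $2\theta$, so their midpoint satisfies (1) for both. No algorithm can guarantee error below $\theta/(2\sqrt\lambda)$.

**The role of reweighting.** Transforming the residual in Neuro-Tron does not by itself give a useful direction for all $\beta<1/2$. Take $k=3$, $r=1$, $\alpha=0$, $q_i=w_i^*=1$, and $x$ uniform on $\{-1,0,1\}^3$. Let $L=x_1+x_2+x_3$, and let $K=3f_{w^*}(x)$ count the positive coordinates. Then
$$27\,\mathbb E[L\mathbf 1_{K=j}]=-12,\ 0,\ 9,\ 3\quad(j=0,1,2,3),\qquad 27\,\mathbb E\max(L,0)=15.$$

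Attack with probability $4/9$ whenever $L\ne0$. If $L>0$, report $K=0$. If $L<0$, report $K=2$ or $K=3$ with probabilities $3/4$ and $1/4$. The displayed values give $\mathbb E[L\mid v]=0$, so $\mathbb E[x\mid v]=0$ by exchangeability. Thus $w=0$ is a stationary point of every mean update $\mathbb E[\psi(v-f_w(x))\mathbf Mx]$, for every function $\psi$ and matrix $\mathbf M$.

## 4 Conclusion

For depth-2 networks with independent symmetric patches, polynomial-time training tolerates every fixed attack probability at which the weights are identifiable. Neither large width nor heavy tails lower this threshold. Our proof does not decide whether the exponent can be made independent of $\beta$, or whether the result extends to overlapping patches formed from independent blocks.

## References

1. S. Karmakar, A. Mukherjee, T. Papamarkou. Depth-2 neural networks under a data-poisoning attack. arXiv:2005.01699.
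2. S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. ICML 2018.
3. A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML 2017.
4. I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS 2021.
5. I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for learning single neurons with Massart noise. NeurIPS 2022.
6. S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. FOCS 2021.
7. S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.
8. I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
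9. I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
10. Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
11. U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
12. S. Montgomery-Smith. The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109, 1990.
13. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput. 37, 2008.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

Besides $m$ and $\rho$, we use the following constants, which depend only on $\beta$:
$$T=\frac{20}\gamma,\quad T'=\frac{100T}{\gamma^2},\quad M=\frac{16T'}{\sqrt\gamma},\quad \eta=m^{-3/2},\quad J=\Big\lceil\frac{25M^2}{\eta^2}\Big\rceil,\quad d=\Big\lceil\frac{300}\gamma\Big\rceil .$$
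A quantity is *polynomial* if it is at most $Z^c$ for a fixed $c\le(2/\gamma)^{O(1)}$. Polynomial factors multiplying a tolerance never depend on that tolerance.

For a weight $\omega\ge0$, we write $\mathbb E_\omega[\cdot]=\mathbb E[\omega\,\cdot]/\mathbb E\omega$ and define $\Pr_\omega$ likewise. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

Each function space below comes with a spanning list of polynomially many functions bounded by 1. The *size* of a member is the least Euclidean norm of a coefficient vector representing it.

For a gate $s(u)=u+e(u)$ and a filter $w$, put
$$u_l=M(2l/J-1),\qquad \chi_l(z)=\frac{e(w^\top z+u_l)-e(w^\top z)}M\qquad(0\le l\le J).$$
On $\|z\|\le Z$, let $\mathcal V(w)$ be spanned by the monomials in $z/Z$ of degree at most $J+1$ and their products with a single $\chi_l$. Since $\chi_l(-z)=\chi_{J-l}(z)$, the map $z\mapsto-z$ preserves this space and the sizes of its members.

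**Proposition 2 (Gate step).** Let $z$ be symmetric with $\|z\|\le Z$, let $s$ be a gate, and suppose
$$\Pr\big(|y-s(w^{*\top}z)|\le T\mid z\big)\ge\tfrac12+\tfrac\gamma4 .$$
Let $\|w^*-w^0\|\le1$, and let $1/\zeta$ be polynomial. From $w^0$ and samples of $(z,y)$, one can compute in polynomial time a filter $w$ with $\|w^*-w\|\le\|w^*-w^0\|$ such that $t=(w^*-w)^\top z$ satisfies
$$\mathbb E[\phi^2t^{2J}]\le(M/2)^{2J}\,\mathbb E\phi^2+\zeta\operatorname{size}(\phi)^2\quad\text{for all }\phi\in\mathcal V(w).\tag{2}$$

**Proposition 3 (Network step).** There is a $\zeta$, with $1/\zeta$ polynomial, for which the following holds. Assume (1) with $\theta\le\rho$, Assumption 1, and
$$\|z_i\|\le Z,\qquad I\preceq\mathbb Ez_iz_i^\top\preceq2I.\tag{3}$$
If $\|w^*-w\|_{(m)}\le1$ and every $w_i$ satisfies (2), then one can compute in polynomial time a $w'$ with $\|w^*-w'\|_{(m)}\le1/2$.

Both procedures use the data only to estimate expectations of known, polynomially bounded functions to inverse polynomial accuracy. We use fresh samples for each estimate. Hoeffding's inequality and a union bound make all estimates accurate, at the logarithmic cost stated in Theorem 1. We argue on that event.

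### A.2 Deduction of the theorem

Conditioning on $\max_i\|z_i\|\le B$ preserves (1) and Assumption 1, and keeps each sample with probability at least $1/2$. From estimates of the covariances we obtain linear changes of coordinates that give (3).

In the new coordinates $\|w^*\|\le BW$. An error vector in the old coordinates is at most $\sqrt{2/\lambda}$ times as long as in the new ones.

We claim that $\|w^*-w\|_{(m)}\le R$ throughout the loop. This holds initially. At the start of a round, divide the outputs, the filters and $\theta$ by $R$, and replace $e_i(u)$ by $e_i(Ru)/R$. We may then assume $R=1$ and $\theta\le\rho\le1$.

Let $h_i=s_i(w_i^{*\top}z_i)-s_i(w_i^\top z_i)=t_i+g_i$ and $H=\sum_ih_i$. Here $t_i$ is odd, $g_i$ is even and $|g_i|\le|t_i|$. Hence $\mathbb Eh_i^2\le2\mathbb Et_i^2\le4\|\Delta_i\|^2$, and independence gives $\operatorname{Var}H\le4$.

Take a sample median $\mu$ of $v-f_w$, accurate enough that $v-f_w\le\mu$ and $v-f_w\ge\mu$ each have probability at least $1/2-\gamma/4$. By (1), the events $H\le\mu+\theta$ and $H\ge\mu-\theta$ each have probability at least $\gamma/4$. Chebyshev's inequality gives $|\mu-\mathbb EH|\le1+4/\sqrt\gamma$.

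The variable $U_i=H-h_i-\mu$ is independent of $z_i$, and $\|U_i\|_2\le9/\sqrt\gamma$. Therefore $\Pr(|U_i|>T-1)\le81\gamma/361<\gamma/4$. It follows that
$$y_i=v-\mu-\sum_{j\ne i}s_j(w_j^\top z_j)$$
satisfies the hypothesis of Proposition 2 for gate $i$.

Apply that proposition to every gate, defining all the $y_i$ with the filters held at the start of the round. No $\|\Delta_i\|$ increases, so Proposition 3 applies and halves the bound. This proves the claim.

At termination the error in the original coordinates is at most $\max\{\epsilon,\sqrt{2/\lambda}\,\theta/\rho\}$, and $\sqrt2/\rho\le230\gamma^{-5/2}$. There are $O(\Lambda+\log(mZ))$ rounds. ∎

## Appendix B. The gate step

We prove Proposition 2. Replacing $(z,y,e)$ by $(-z,-y,-e)$ if necessary, assume that $e$ is nondecreasing on $[0,\infty)$. Then $s$ is nondecreasing, with slope at least 1 on $[0,\infty)$.

For the current filter $w$, write
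$$b=w^\top z,\qquad t=(w^*-w)^\top z,\qquad h=s(b+t)-s(b),\qquad Y=y-s(b).$$
Given $z$, we have $|Y-h|\le T$ with probability at least $1/2+\gamma/4$. The properties of $s$ give four facts.

- **(a)** If $t\le0$ then $h\le0$. If $b\ge0$ and $t\ge0$ then $h\ge t$.
- **(b)** $|t|\le\max\{|h(z)|,|h(-z)|\}\le2|t|$.
- **(c)** If $b>2T'$ and $|t|>2T'$ then $|h|\ge2T'$.
- **(d)** If $|b|\le2T'$ and $t\ge4T'$ then $h\ge t$.

### B.1 The procedure

Let $\mathcal U$ be defined like $\mathcal V(w)$, with the degree bound increased by $J+4d$. Fix a tolerance $\tau$, chosen in B.3. Starting from $w^0$, repeat the following.

1. Apply Lemma 8 on $\{|b|\le2T'\}$ to the events $\{|Y|\ge2^a\}$, for integers $0\le a\le\log_2(42Z)$. As tests, use the even parts of products of two spanning functions of $\mathcal U$. This partitions $\{|b|\le2T'\}$ into polynomially many symmetric cells.
2. For each cell $C$, and also for $C=\{b>2T'\}$, apply Lemma 6 to the space $\mathbf 1_C\mathcal U$ and the event $\{|Y|>T'\}$.
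3. If a weight $\omega$ is found, update $w$ as in B.2. Otherwise return $w$.

### B.2 A weight yields an improving update

A weight found in step 2 has $\mathbb E\omega\ge2\tau$ and $\Pr_\omega(|Y|>T')>1/2$. Hence $\Pr_\omega(|h|>T'-T)\ge\gamma/4$, and (b) gives
$$\mathbb E_\omega|t|\ge\gamma(T'-T)/8.$$

Define $\tilde\omega(z)$ to be $\omega(z)+\omega(-z)$ if $b>0$, $\omega(z)$ if $b=0$, and $0$ if $b<0$. The two weights integrate even functions identically. Let $\psi=1$ if $Y>T$ and $\psi=-1$ otherwise, and put $G=\mathbb E[\tilde\omega\psi z]$.

On $\{b\ge0\}$, fact (a) gives $\mathbb E[\psi\mid z]\le-\gamma/2$ when $t\le0$, and $\mathbb E[\psi\mid z]\ge\gamma/2$ when $t>2T$. So, for every value of $t$,
$$t\,\mathbb E[\psi\mid z]\ge\tfrac\gamma2|t|-3T.$$
Consequently
$$(w^*-w)^\top G\ge\big(\gamma^2(T'-T)/16-3T\big)\mathbb E\omega\ge2\tau .$$
Update $w$ by Lemma 7. The distance to $w^*$ decreases, and only polynomially many updates can occur.

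### B.3 Termination implies (2)

Fix $\phi\in\mathcal V(w)$ of size at most 1. Let $C$ be a cell or the set $\{|b|>2T'\}$. Put
$$\nu(z)=\mathbf 1_C(z)\frac{\phi(z)^2+\phi(-z)^2}2,\qquad \mu_l=\mathbb E[\nu t^{2l}].$$
Let $\zeta'$ be $\zeta$ divided by the polynomial bound on the number of sets $C$. Summing over $C$, it suffices to prove
$$\mu_J\le(M/2)^{2J}\mu_0+\zeta'.\tag{4}$$

Suppose (4) fails. The ratios $c_l=(\mu_{l+1}/\mu_l)^{1/2}$ are nondecreasing by Cauchy–Schwarz, and they are at most $Z$. Hence $c_l>M/2$ for $l\ge J-1$, and $\mu_l>\zeta'$ for $l\ge J$.

Write $\Pr_l$ and $\mathbb E_l$ for the weight $\nu t^{2l}$, under which $z$ is symmetric. Markov's inequality, applied to $t^2$ and to $t^{-2}$, gives
$$\Pr\nolimits_l(|t|>u)\le c_l^2/u^2,\qquad \Pr\nolimits_l(|t|\le u)\le u^2/c_{l-1}^2.\tag{5}$$

Every weight used below is a sum of two squares of polynomial size and has mean at least $\zeta'/2$. After normalization, the errors in Lemmas 6 and 8 are thus at most $\tau/\zeta'$ times a polynomial factor. Choose $\tau$ to make them less than $\gamma/200$. Since the procedure stopped, each such weight satisfies
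$$\Pr\nolimits_\omega(|Y|>T')<\tfrac12+\tfrac\gamma8 .$$
Because $(\frac12+\frac\gamma4)(1-\frac\gamma8)\ge\frac12+\frac\gamma8$, this implies
$$\Pr\nolimits_\omega(|h|\ge2T')<1-\gamma/8.\tag{6}$$

**Case 1: $C=\{|b|>2T'\}$.** Use the weight $\nu t^{2J}\mathbf 1_{b>2T'}$. By symmetry, $|t|$ has the same law under this weight as under $\Pr_J$. By (5), $|t|\le2T'$ has probability at most $(4T'/M)^2<\gamma/8$. Fact (c) now contradicts (6).

**Case 2: $C$ is a cell, and $c_{l+1}^2\le(1+\gamma/16)c_l^2$ for some $J\le l<J+4d$.** Put $c=c_l$. Then $\mathbb E_l(t^2-c^2)^2\le\gamma c^4/16$, and symmetry gives $\mathbb E_l(t+c)^2=2c^2$. For $t\le c/2$,
$$(t+c)^2=\frac{(t^2-c^2)^2}{(c-t)^2}\le\frac{4(t^2-c^2)^2}{c^2}.$$
Under the weight $\nu t^{2l}(t+c)^2$, the event $t\le c/2$ therefore has probability at most $\gamma/8$. Since $c/2\ge M/4\ge4T'$, fact (d) contradicts (6).

**Case 3: $C$ is a cell, and $c_{l+1}^2>(1+\gamma/16)c_l^2$ for all $J\le l<J+4d$.** By (5), the event $c_{l-1}/10\le|t|\le10c_l$ has $\Pr_l$-probability at least $0.98$. Fact (b), symmetry and the hypothesis on $y$ then give
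$$\Pr\nolimits_l\big(c_{l-1}/20\le|Y|\le21c_l\big)\ge0.98\cdot\tfrac12\cdot\tfrac12=0.245 .$$
Enlarge this range to an interval $I_l=[2^a,2^{a'})$ contained in $(c_{l-1}/40,\,42c_l)$. Since $(1+\gamma/16)^{(d-1)/2}>1680$, the five intervals with $l=J,J+d,\dots,J+4d$ are disjoint.

The weight $\nu t^{2l}$ is $\mathbf 1_C$ times the even part of $(\phi t^l)^2$. By Lemma 8, $\Pr_l(|Y|\ge2^a)$ is within $0.01$ of a number that does not depend on $l$. Each of the five intervals therefore has $\Pr_J$-probability at least $0.245-0.04>1/5$. This is impossible.

All three cases are contradictory, so (4) holds. ∎

## Appendix C. The network step

We prove Proposition 3. Keep the notation $\Delta_i,t_i,H$ of A.2, now for the filters returned by the gate step. Write $b_i=w_i^\top z_i$, $\mathcal V_i=\mathcal V(w_i)$ and $Y=v-f_w$. The symbol $\mathrm{negl}$ denotes $\sqrt\zeta$ times a polynomial factor. We choose $\zeta$ last.

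We use two function spaces.

- $\mathcal F$ is spanned by $1$, the coordinates of the $z_i/Z$, and the even parts of the spanning functions of each $\mathcal V_i$ whose monomial has degree at most $J$.
- $\mathcal P$ is spanned by products of one spanning function of some $\mathcal V_j$ with at most $m$ coordinates of the $z_i/Z$, taken from distinct patches other than $j$.

Call a polynomial *multilinear* if each of its monomials has degree at most one in each patch. If $\Pi$ is multilinear of degree at most $m$ and $F\in\mathcal F$, then $\Pi F\in\mathcal P$.

### C.1 Bounds on the approximation error

**Lemma 4.** We can write $H=F^*+N$, where $F^*\in\mathcal F$ has polynomial size and odd part $\sum_it_i$, and $N=\sum_in_i(z_i)$. Each $n_i$ is even with mean zero, and
$$\sum_i\|n_i\|_2^2\le25/m,\qquad \|n_i\phi\|_2\le\eta\|\phi\|_2+\mathrm{negl}$$
for every $\phi\in\mathcal V_i$ of polynomial size.

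*Proof.* Fix $i$ and let $g(b,t)=e_i(b+t)-e_i(b)$. Its Bernstein polynomial on $[-M,M]$ is
$$\mathsf B(b,t)=\sum_{l=0}^Jg(b,u_l)\binom Jl p^l(1-p)^{J-l},\qquad p=\frac{1+t/M}2 .$$
For $|t|\le M$ this equals $\mathbb Eg(b,X)$, where $X$ is a rescaled binomial variable of mean $t$ and variance at most $M^2/J$. It is therefore within $M/\sqrt J$ of $g(b,t)$. By monotone coupling of the binomials, it is 1-Lipschitz in $t$ on this interval. For $|t|>M$ we have $|p|+|1-p|=|t|/M$, so $|\mathsf B(b,t)|\le M(|t|/M)^J$.

The function $n_i^\circ=g(b_i,t_i)-\mathsf B(b_i,t_i)+\mathsf B(b_i,0)$ is even in $z_i$, and
$$|n_i^\circ|\le\begin{cases}\min\{2|t_i|,\ 2M/\sqrt J\},&|t_i|\le M,\\ 3M(|t_i|/M)^J,&|t_i|>M.\end{cases}$$
Applying (2) to $\phi$ gives
$$\|n_i^\circ\phi\|_2^2\le\Big(\frac{4M^2}J+\frac{9M^2}{4^J}\Big)\|\phi\|_2^2+\mathrm{negl}^2\le\frac{\eta^2}5\|\phi\|_2^2+\mathrm{negl}^2.\tag{7}$$
On $|t_i|>M$ we also have $(n_i^\circ)^2\le9t_i^2(t_i/M)^{2J}$. Applying (2) with $\phi=t_i$ gives
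$$\|n_i^\circ\|_2^2\le5\mathbb Et_i^2+\mathrm{negl}^2\le10\|\Delta_i\|^2+\mathrm{negl}^2.\tag{8}$$

Set $n_i=n_i^\circ-\mathbb En_i^\circ$ and $F^*=H-N$. The formula for $\mathsf B$ shows that $F^*$ has the stated form. Inequality (7), applied to $\phi$ and to $1$, proves the product bound.

Finally, use (7) with $\phi=1$ for indices with $\|\Delta_i\|>1/m$, and (8) for the rest. Lemma 9 gives $\sum_i\|n_i\|_2^2\le m\eta^2+20/m+\mathrm{negl}\le25/m$. ∎

The next lemma is where parity is decisive. A weight of degree $m$ could shift a general sum of independent terms by about $\sqrt m$ standard deviations. It cannot do so to $N$.

**Lemma 5.** Every $P\in\mathcal P$ of polynomial size satisfies $\|NP\|_2\le\rho\|P\|_2+\mathrm{negl}$.

*Proof.* Put $\rho_0=5/\sqrt m$. First suppose $P=c+\phi$, where $c$ is constant and $\phi=\sum_j\phi_j(z_j)$ with centered $\phi_j\in\mathcal V_j$. Then
$$NP=cN+\sum_{i\ne j}n_i\phi_j+\sum_i\big(n_i\phi_i-\mathbb E[n_i\phi_i]\big)+\sum_i\mathbb E[n_i\phi_i].$$
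By independence, Cauchy–Schwarz and Lemma 4, the four terms have norms at most
$$|c|\rho_0,\qquad \sqrt2\rho_0\|\phi\|_2,\qquad \eta\|\phi\|_2+\mathrm{negl},\qquad \rho_0\|\phi\|_2 .$$
As $\|P\|_2^2=c^2+\|\phi\|_2^2$, we obtain
$$\|NP\|_2\le(3\rho_0+\eta)\|P\|_2+\mathrm{negl}.\tag{9}$$
The same proof applies to any subset of the patches.

In general write $P=\sum_SP_S$, where $P_S$ is odd in each patch of $S$ and even in each other patch. Only sets with $|S|\le m+1$ occur. Since $N$ is even in every patch, both $\{P_S\}$ and $\{NP_S\}$ are orthogonal families.

For $i\in S$, fixing the other patches makes $P_S$ a member of $\mathcal V_i$. Hence $\|n_iP_S\|_2\le\eta\|P_S\|_2+\mathrm{negl}$. Fixing instead the patches in $S$ makes $P_S$ additive in the remaining patches, so (9) applies to $(\sum_{i\notin S}n_i)P_S$. Together these give
$$\|NP_S\|_2\le\big((m+2)\eta+3\rho_0\big)\|P_S\|_2+\mathrm{negl}\le\rho\|P_S\|_2+\mathrm{negl}.$$
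Summing squares over the polynomially many sets $S$ proves the lemma. ∎

### C.2 The procedure

Put $\rho'=12\rho/\gamma^2$. Fix a tolerance $\tau\le\rho^2$, chosen in C.3. Then choose $\zeta$ so that the term $\mathrm{negl}$ in Lemma 5 is at most $\rho\sqrt\tau$. For each function $P$ used below,
$$\mathbb EP^2\ge\tau\quad\Longrightarrow\quad\mathbb E_{P^2}N^2\le4\rho^2.\tag{10}$$

Start from $F=0$. Apply Lemma 6 to $\mathcal P$ and the event $\{|Y-F|>\rho'\}$, and stop if it finds no weight.

If it finds $\omega$, then (1) gives $\Pr_\omega(|H-F|>\rho'-\theta)\ge\gamma/2$. Let $\psi=\operatorname{sign}(Y-F)$. Again by (1),
$$(H-F)\,\mathbb E[\psi\mid x]\ge\gamma|H-F|-2\theta .$$
Using $F^*=H-N$, the bound (10) and $\theta\le\rho$, we obtain
$$\mathbb E_\omega[\psi(F^*-F)]\ge\tfrac{\gamma^2}2(\rho'-\theta)-2\theta-2\rho\ge\rho .$$

Let $\Phi$ be the spanning list of $\mathcal F$, and fix a shortest coefficient vector for $F^*$. The vector $G=\mathbb E[\omega\psi\Phi]$ has inner product at least $2\tau\rho$ with the difference between the coefficients of $F^*$ and $F$. Update the coefficients of $F$ by Lemma 7 and repeat.

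The procedure stops after polynomially many updates. The size of $F^*-F$ never exceeds that of $F^*$.

### C.3 Termination halves the error

Let $D=F^*-F$ at termination. We claim that every multilinear $\Pi$ of degree at most $m$ and polynomial size, with $\mathbb E\Pi^2\ge1$, satisfies
$$\big(\mathbb E_{\Pi^2}D^2\big)^{1/2}\le38\rho\,\gamma^{-5/2}.\tag{11}$$

Put $P=\Pi D\in\mathcal P$ and $\omega=P^2$. If $\mathbb E\omega\le\rho^2$, then (11) is immediate. Otherwise, since $P$ has polynomial size, a small enough inverse polynomial $\tau$ in Lemma 6 guarantees
$$\Pr\nolimits_\omega(|Y-F|>\rho')\le\tfrac12+\tfrac\gamma8 .$$
By (1), $\Pr_\omega(|H-F|\le\rho'+\theta)\ge3\gamma/8$. By (10), $\Pr_\omega(|N|>6\rho/\sqrt\gamma)\le\gamma/9$. Hence $\Pr_\omega(|D|\le19\rho/\gamma^2)\ge\gamma/4$, and so
$$\frac\gamma4\,\mathbb E[\Pi^2D^2]\le\mathbb E\big[\Pi^2D^2\mathbf 1_{|D|\le19\rho/\gamma^2}\big]\le(19\rho/\gamma^2)^2\,\mathbb E\Pi^2 .$$
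This proves (11).

Write the odd part of $F$ as $\sum_i\hat\Delta_i^\top z_i$, and return $w'_i=w_i+\hat\Delta_i$. With $\Delta'=w^*-w'$, the odd part of $D$ is $L=\sum_i\Delta_i'^\top z_i$.

Take any $m$ disjoint groups $G_a$, and put $S_a=\sum_{i\in G_a}\Delta_i'^\top z_i$ and $\sigma_a=\|S_a\|_2$. Omit groups with $\sigma_a=0$, and define
$$\Pi_\pm=\prod_a(1\pm S_a/\sigma_a).$$
By (3), $\sigma_a^2\ge\sum_{i\in G_a}\|\Delta_i'\|^2$. Thus $\Pi_\pm$ have polynomial size, and (11) applies to them.

The $S_a$ are independent and symmetric, with $\mathbb E(1+S_a/\sigma_a)^2=2$ and $\mathbb E[(1+S_a/\sigma_a)^2S_a]=2\sigma_a$. Also $\Pi_-(z)=\Pi_+(-z)$. Therefore
$$\sum_a\sigma_a=\mathbb E_{\Pi_+^2}L=\tfrac12\big(\mathbb E_{\Pi_+^2}D-\mathbb E_{\Pi_-^2}D\big)\le38\rho\,\gamma^{-5/2}<\tfrac12 .$$
Maximizing over the groups gives $\|\Delta'\|_{(m)}\le1/2$. ∎

## Appendix D. Lemmas for Theorem 1

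**Lemma 6 (Finding a weight).** Let $\mathcal E$ be an observable event and $\Psi$ a polynomially long list of functions bounded by 1. If $1/\tau$ is polynomial, then in polynomial time one can do one of the following.

- Find a polynomially bounded weight $\omega=P^2$, with $\operatorname{size}(P)\le1$, such that $\mathbb E\omega\ge2\tau$ and $\Pr_\omega(\mathcal E)>1/2$.
- Certify that $\mathbb E[P^2(\mathbf 1_{\mathcal E}-\frac12)]\le3\tau\operatorname{size}(P)^2$ for all $P$ in the span of $\Psi$.

*Proof.* Estimate $\mathbb E[(\mathbf 1_{\mathcal E}-\frac12)\Psi\Psi^\top]$ within $\tau$ in operator norm. If the top eigenvalue of the estimate is below $2\tau$, the second alternative holds. Otherwise a unit top eigenvector defines a $P$ with $\mathbb E[P^2(\mathbf 1_{\mathcal E}-\frac12)]\ge\tau$, which gives the first. ∎

**Lemma 7 (Tron update).** Suppose $\|u^*-u\|\le S$ and $(u^*-u)^\top G\ge2\kappa>0$. If $\|\hat G-G\|\le\kappa/S$, then replacing $u$ by $u+\kappa\hat G/\|\hat G\|^2$ decreases $\|u^*-u\|^2$ by at least $\kappa^2/\|\hat G\|^2$.

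*Proof.* We have $(u^*-u)^\top\hat G\ge\kappa$. Expand the square. ∎

**Lemma 8 (Calibration, after [11]).** Let $\mathcal E_a$ be $O(\log Z)$ observable events, and let $\Omega$ be a symmetric set with efficiently decidable membership. Suppose we are given polynomially many even tests $\varphi(z)$ bounded by 1, and that $1/\tau$ is polynomial. In polynomial time one can construct functions $\pi_a(z)\in[0,1]$ and a partition of $\Omega$ into $Z^{O(1)}$ symmetric cells such that each $\pi_a$ varies by at most $1/200$ on each cell, and
$$\big|\mathbb E[\mathbf 1_C\,\varphi\,(\mathbf 1_{\mathcal E_a}-\pi_a)]\big|\le3\tau\qquad\text{for all }C,\varphi,a.$$

*Proof.* Start with $\pi_a=0$. At each stage, the cells are the level sets in $\Omega$ of the vector $(\lfloor200\pi_a\rfloor)_a$. There are at most $201^{O(\log Z)}$ of them.

Estimate each displayed expectation within $\tau$, and stop if all estimates are at most $2\tau$ in absolute value. Otherwise add $\pm\tau\mathbf 1_C\varphi$ to $\pi_a$, using the sign of a violating estimate, and clip to $[0,1]$. This keeps $\pi_a$ even and decreases $\mathbb E(\mathbf 1_{\mathcal E_a}-\pi_a)^2$ by at least $\tau^2$. Hence there are $O(\tau^{-2}\log Z)$ updates. The functions are evaluated at a new point by replaying the updates. ∎

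**Lemma 9 (Small coordinates).** If $\|\Delta\|_{(m)}\le1$, then fewer than $m$ indices have $\|\Delta_i\|>1/m$, and the other indices satisfy $\sum_i\|\Delta_i\|^2\le2/m$.

*Proof.* For the first claim, use singleton groups. If the second failed, we could greedily form $m$ disjoint groups of small indices, each with squared norm in $(1/m^2,\,2/m^2]$. Their norms would sum to more than 1. ∎
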